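# Champion trees without a depth bound: the critical penalty in context tree selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can the penalty be lowered before the context tree selected by penalized likelihood stops resembling the tree of the source? We answer this question for variable length Markov chains with positive transition probabilities, with no restriction on the depth of the candidate trees. Each source has a critical penalty per degree of freedom, a constant $\kappa$ between $1/2$ and $3.7$. Above $\kappa$ the selected tree stays bounded, and its superfluous branches converge in law to a limit that depends on the source only through the size of the alphabet. Below $\kappa$ it has a number of contexts proportional to the sample size; for an exceptional set of lattice sources this is proved along a subsequence. Outside that set, $\kappa$ is also the slope of the apparently flat part of the likelihood curve on which the smallest maximizer criterion is based. The constant depends on the source, so no chi-square approximation can determine it. As applications, we calibrate the smallest maximizer criterion without resampling, and we show that AIC selects a tree of linear size whenever the alphabet has at most four letters.

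## 1. Introduction

We establish three facts about the trees obtained by varying the penalty in context tree selection. First, there is a sharp threshold at which the selected tree passes from bounded size to a size proportional to that of the sample. Second, this threshold is the slope of the likelihood curve beyond the true tree. Third, above the threshold the selected trees have a universal limit law, which can be used to choose among them.

Context tree models were introduced by Rissanen (1983) and are also called variable length Markov chains [Bühlmann and Wyner (1999)]. A standard way to select one is to maximize the log-likelihood minus $\gamma$ times the number of degrees of freedom. The BIC takes $\gamma=\frac12\log n$. Csiszár and Talata (2006) proved it consistent among trees of depth $o(\log n)$, and Garivier (2006) removed the depth bound for sources with a finite tree. The overestimation bound of Garivier and Leonardi (2011) also allows unlimited depth, with $\gamma$ a multiple of $\log n$.

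Galves, Galves, García, Garcia and Leonardi (2012) proposed to consider all penalties at once. They called the resulting trees *champion trees*. They observed that the likelihood climbs steeply along the champions until the true tree is reached, and is nearly flat afterward. Their *smallest maximizer criterion* selects the tree at this change of regime. For two given trees beyond the true one, they bound the gain in log-likelihood by a multiple of $\log n$, and in practice they locate the change of regime by a bootstrap. This leaves open what the flat part looks like, which champions it contains, and how small a penalty can be used.

The answers come from the following picture. Splitting a frequent context needlessly gains about half a chi-square variable. Farther down the tree, contexts occur only a few times and the chi-square approximation fails. There are of the order of $n$ such contexts, so even a small average profit from splitting them pays for all the branches that lead to them. We prove that this is the only way in which selection breaks down. If it does not happen, then at any larger penalty no long branch survives at all.

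The main difficulty is that the pasts of the observations overlap. A union bound over trees does not locate the threshold. Comparing typical contexts with those of an independent sample is not enough either, because the estimator seeks out the most atypical branches. We construct a coupling with an independent sample that is accurate simultaneously for all trees below a nonperiodic word. Periodic words are treated separately.

Section 2 defines the champion trees, and Section 3 states the main results. Section 4 calibrates the smallest maximizer criterion. Section 5 studies the critical penalty for small and large alphabets. Section 6 discusses related work and limitations. The proofs are in the Appendix.

## 2. Context trees and champion trees

Let $A$ be an alphabet with $m\ge2$ letters, and put $\nu=(m-1)^2$. Finite words form a tree in which the children of $v$ are the words $bv$, $b\in A$. Thus the ancestors of a word are its suffixes.

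A *context tree* $\tau$ is the set of leaves of a finite rooted subtree in which every internal node has all its $m$ children. We write $\tau\preceq\tau'$ if every internal node of $\tau$ is internal in $\tau'$. We put $\operatorname{df}(\tau)=(m-1)|\tau|$, so splitting a context adds $\nu$ degrees of freedom.

Throughout, the *source* $(X_t)_{t\in\mathbb Z}$ is a stationary variable length Markov chain with a finite minimal context tree $\tau^*$ and strictly positive transition probabilities $p(a|w)$. We write $\pi(v)$ for the stationary probability of the word $v$. We let $r$ be the larger of $1$ and the height of $\tau^*$.

Let $N(w,a)$ be the number of times $1\le t\le n$ such that $X_t=a$ and $w$ is a suffix of $X_{-\infty}^{t-1}$. Put $N(w)=\sum_aN(w,a)$, $\hat p(a|w)=N(w,a)/N(w)$ and

$$L_\tau=\prod_{w\in\tau}\prod_{a\in A}\hat p(a|w)^{N(w,a)},$$

where factors with a zero count equal one. The infinite past is only a convenience. With probability tending to one, no word of length $\lceil\log^2n\rceil$ is repeated, so an initial segment of that length gives the same estimators.

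**Definition 1.** For $\gamma\ge0$, let $\hat\tau_n(\gamma)$ be the smallest maximizer of
$$\log L_\tau-\gamma\operatorname{df}(\tau)$$
over all context trees. The trees $\hat\tau_n(\gamma)$, $\gamma\geq 0$, are the *champion trees*.

They decrease as $\gamma$ increases. In the notation of Galves et al. (2012), $\gamma=c\log n$. Akaike's criterion (AIC) is $\gamma=1$.

**Definition 2.** The source is *lattice* if the numbers $\log(\pi(y)/\pi(w))$, where $y\in A^r$ and $w$ begins and ends with $y$, all lie in one discrete subgroup of $\mathbb R$.

For a lattice source, $\log p(a|a\cdots a)/\log p(b|b\cdots b)$ is rational for all letters $a,b$. Hence, for each $\tau^*$, the lattice sources form a Lebesgue null set of parameters.

## 3. The critical penalty and the change of regime

The threshold is defined through a model without overlaps. The *independent model of intensity $t$* consists of a Poisson number, with mean $t$, of independent copies of $(X_{-\infty}^{-1},X_0)$. Counts and likelihoods are computed from these copies as above and are marked with a prime.

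**Definition 3.** In the independent model of intensity $t$, let
$$F(t,\gamma)=\mathbb E\max_{\tau\succeq\tau^*}\bigl\{\log L'_\tau-\log L'_{\tau^*}-\gamma(\operatorname{df}(\tau)-\operatorname{df}(\tau^*))\bigr\}.$$
The *critical penalty* of the source is
$$\kappa=\inf\Bigl\{\gamma>0:\ \sup_{t>0}F(t,\gamma)<\infty\Bigr\}.$$

Section 5 shows that $1/2<\kappa<3.7$ for every source. Our main result says that this constant separates two extreme behaviors, with no range of penalties between them.

**Theorem 4.**

1. *If $\gamma>\kappa$, then $|\hat\tau_n(\gamma)|$ is bounded in probability.*
2. *If $0<\gamma<\kappa$ and the source is not lattice, there is $\eta>0$ such that*
$$\mathbb P\bigl(|\hat\tau_n(\gamma)|\ge\eta n\bigr)\to1.$$
*For a lattice source, this holds as $n\to\infty$ with $\log n$ in a suitable nonempty open periodic set.*

The next theorem describes the flat part of the likelihood curve.

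**Theorem 5.** *Suppose that the source is not lattice, that $k_n/\log n\to\infty$ and that $k_n/n\to0$. Then, in probability,*
$$\frac1{k_n}\Bigl(\max_{\operatorname{df}(\tau)\le k_n}\log L_\tau-\log L_{\tau^*}\Bigr)\longrightarrow\kappa .$$

To describe the champions above the threshold, attach independent variables $W_v$ to all words, each distributed as $\chi^2_\nu/2$. Let $\tau_\infty(\gamma)$ be the tree $\tau\succeq\tau^*$ that maximizes $\sum_v(W_v-\nu\gamma)$, where the sum runs over the internal nodes of $\tau$ that are not internal in $\tau^*$.

Let $\Gamma$ be the supremum, over all context trees other than the root tree, of the average of $W_v/\nu$ over the internal nodes. Its distribution function
$$\rho_m(\gamma)=\mathbb P(\Gamma\le\gamma)$$
depends only on $m$.

**Theorem 6.** *For $\gamma>\kappa$, the tree $\tau_\infty(\gamma)$ almost surely exists and is unique. The finite-dimensional distributions of $(\hat\tau_n(\gamma))_{\gamma>\kappa}$ converge to those of $(\tau_\infty(\gamma))_{\gamma>\kappa}$. In particular,*
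$$\mathbb P(\hat\tau_n(\gamma)=\tau^*)\longrightarrow\rho_m(\gamma)^{|\tau^*|}\in(0,1).$$
*If the source is not lattice, then*
$$\inf\{\gamma:\hat\tau_n(\gamma)\preceq\tau^*\}\ \Longrightarrow\ \max(\kappa,\Gamma_1,\dots,\Gamma_{|\tau^*|}),$$
*where the $\Gamma_i$ are independent copies of $\Gamma$.*

Thus the transition probabilities determine where the sequence of bounded champions ends. They have no influence on the limit law before that point.

## 4. Calibrating the smallest maximizer criterion

Theorem 6 supplies a reference distribution for the change of regime. It can be tabulated once for each alphabet size. Start from $V^{(0)}=0$ and iterate
$$V^{(h+1)}\overset d=\bigl(W-\nu\gamma+V^{(h)}_1+\dots+V^{(h)}_m\bigr)^+,\tag{1}$$
with independent terms on the right. Then $\mathbb P(V^{(h)}=0)$ decreases to $\rho_m(\gamma)$.

*Calibrated smallest maximizer criterion.* Fix a level $\alpha\in(0,1)$.

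1. Compute the champion trees and, for each champion $\tau$, the smallest penalty $\gamma_n(\tau)$ at which it is selected.
2. Select the smallest champion $\tilde\tau_n$ for which $\rho_m(\gamma_n(\tau))^{|\tau|}\le1-\alpha$.

The largest champion has $\gamma_n(\tau)=0$, so the rule always selects a tree. It needs no depth bound, penalty constant or resampling.

**Theorem 7.** *If $0<\alpha<1-\rho_m(\kappa)^{|\tau^*|}$, then*
$$\mathbb P(\tilde\tau_n\succeq\tau^*)\to1\qquad\text{and}\qquad\mathbb P(\tilde\tau_n=\tau^*)\to1-\alpha .$$

## 5. Case study: small and large alphabets

Put $J(x)=x-1-\log x$ and $\beta_m=m^m/(m-1)^{m-1}$. Define $\underline\kappa_m>1/2$ and $\overline\kappa_m>1$ by
$$\tfrac\nu2J(2\underline\kappa_m)=\log m,\qquad \nu J(\overline\kappa_m)=\log\beta_m .$$
The largest $\overline\kappa_m$ is $\overline\kappa_2$. The first values are bounded in Table 1.

*Table 1. Bounds on the critical penalty, valid for every source.*

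| $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\underline\kappa_m>$ | 1.84 | 1.22 | 1.001 | 0.88 |
| $\overline\kappa_m<$ | 3.70 | 2.32 | 1.89 | 1.67 |

For a Poisson variable $N_u$ with mean $u$, put
$$\omega(u)=\mathbb E[N_u\log(N_u/u)],\qquad\omega^*=\max_{u>0}\omega(u).$$
We show in the Appendix that $0.573<\omega^*<1$. Numerically, $\omega^*$ is about $0.58$.

**Theorem 8.**

1. *Every source satisfies $\underline\kappa_m\le\kappa\le\overline\kappa_m$. If $0<\gamma<\underline\kappa_m$, the conclusion of Theorem 4(2) holds along all $n$, for lattice sources too.*
2. *As $m\to\infty$, the infimum of $\kappa$ over all sources on $m$ letters tends to $1/2$, and the supremum tends to $\omega^*$.*

The chi-square limit of the gains is the same for all sources on a given alphabet. By part (2), it cannot determine the threshold.

**Corollary 9.** *If $m\le4$, then for every source AIC selects at least $\eta n$ contexts with probability tending to one, for some $\eta>0$. There is $m_0$ such that, for every source with $m\ge m_0$, the size of the AIC tree is bounded in probability.*

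Four letters, the case of DNA, is covered by a narrow margin: $\frac92J(2)=1.3808\ldots$, while $\log4=1.3862\ldots$

## 6. Final discussion

To our knowledge, the earlier results for context trees of unlimited depth all use penalties of order $\log n$. For the Markov order, van Handel (2011) reached $\log\log n$ under a logarithmic cutoff on the order. Those works concern consistency. Theorems 4 and 6 describe the whole range of constant penalties except the single value $\kappa$. Theorem 6 is a counterpart for trees of the limit laws of Shibata (1976) and Woodroofe (1982) for AIC in a nested family of models.

Bühlmann (2000) tuned the algorithm Context by a bootstrap estimate of the risk. Minimal penalties are due to Birgé and Massart (2007); see Arlot (2019) for a survey. The closest work on context trees is that of Garivier and Lerasle (2011). They restrict the candidates to trees with frequent contexts, and they express the minimal penalty through an unobserved variance term. Theorem 4 concerns the penalty used in practice and admits every tree.

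Two ideas in the proofs are borrowed. Recursions like (1) govern the percolation of minimum-weight trees [Aldous and Bandyopadhyay (2005), Section 7.2] and parking on trees. Our Lemma 10 adapts the moment and tail arguments of Aldous, Contat, Curien and Hénard (2023) for parking. The principle that a suffix tree resembles a trie of independent strings, apart from strongly self-overlapping words, goes back to Jacquet and Szpankowski (1994). What is new here is a form of this principle that survives maximization over all subtrees.

Several questions remain open. We do not treat $\gamma=\kappa$, and we have neither a closed form for $\kappa$ nor a value for $m_0$. For lattice sources the threshold may oscillate with $\log n$. We charge for unobserved contexts and exclude forbidden transitions, whereas Galves et al. (2012) do neither. Our results therefore do not apply as they stand to their linguistic data.

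## Appendix: Mathematical proofs

The positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the source and the penalty, but not on $n$. "With high probability" means with probability tending to one.

A *skeleton rooted at $v$* is a finite, possibly empty, set $T$ of words with suffix $v$ that contains the parent of each of its elements other than $v$. Its boundary $\partial T$ consists of the children of its elements that are not in $T$, and $\partial\emptyset=\{v\}$. We have $|\partial T|=(m-1)|T|+1$. There are at most $\binom{mk}{k}\le\beta_m^k\le(em)^k$ skeletons with $k$ elements. When no root is mentioned, it is the empty word. Context trees are the boundaries of such skeletons, and we write $\tau^*=\partial T^*$.

Put $\lambda=\nu\gamma$ and $\lambda_*=\nu\kappa$. With $D$ the Kullback–Leibler divergence, the gain from splitting $v$ is
$$g_v=\sum_bN(bv)D\bigl(\hat p(\cdot|bv)\,\|\,\hat p(\cdot|v)\bigr)\ge0 .$$
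Writing $g(T)=\sum_{v\in T}g_v$, the skeleton $\hat T$ of $\hat\tau_n(\gamma)$ is the smallest maximizer of $g(T)-\lambda|T|$. Let $V_v$ be the maximum of this expression over skeletons rooted at $v$.

For $v\notin T^*$, put $\Phi(v)=N(v)D(\hat p(\cdot|v)\|p(\cdot|v))$. If $T$ is rooted at such a word, then
$$g(T)=\sum_{w\in\partial T}\Phi(w)-\Phi(v).\tag{2}$$

We use three standard facts.

- There is $p_0>0$ such that all ratios $\pi(va)/\pi(v)$ and $\pi(bv)/\pi(v)$ lie in $[p_0,1-p_0]$. For $|v|\ge r$, the second ratio depends on $v$ only through its first $r$ letters.
- The joint law of $X_{-\infty}^0$ and $X_j^\infty$ is at most $1+Ce^{-cj}$ times the product of their laws.
- If $\hat p$ is the empirical law of $k$ independent draws from a law $p$ on $m$ letters, then [Agrawal (2020)]
$$\mathbb E\,e^{\theta kD(\hat p\|p)}\le(1-\theta)^{-(m-1)},\qquad0\le\theta<1.\tag{3}$$

### The independent model

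Write $V'_v(t)$ for the value at intensity $t$, so that $F(t,\gamma)=\sum_{s\in\tau^*}\mathbb EV'_s(t)$. The *type* of a word of length at least $r$ is the pair formed by its first $r$ letters and its context in $\tau^*$. The law of $V'_v(t)$ depends only on the type of $v$ and on $t\pi(v)$. The values at the words of an antichain are independent.

**Lemma 10.** *Let $q=2r+2$ and $\lambda>0$. In parts (1)–(3), $v$ ranges over words of length at least $r$.*

1. *There is $\sigma\in(0,1)$, depending on the type of $v$, such that $\mathbb EV'_v(t/\sigma)\ge2\,\mathbb EV'_v(t)-2q\lambda$ for all $t$.*
2. *We have $\sup_tF(t,\gamma)=\infty$ if and only if $\mathbb EV'_v(t)>2q\lambda$ for some $v$ and $t$.*
3. *If $\lambda>\lambda_*$, then $\mathbb P(V'_v(t)\ge(j+4)q\lambda)\le2^{-j}$ for all $v$, $t$ and integers $j\ge0$.*
4. *As $t\to\infty$, the finite-dimensional distributions of $(g'_v)_{v\notin T^*}$ converge to those of $(W_v)$.*

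*Proof.* Let $y$ be the first $r$ letters of $v$, and let $a\ne b$. The words $yaybv$ and $ybyav$ lie $q$ generations below $v$ and have the same type as $v$. By the Markov property they have the same probability $\sigma\pi(v)$. Joining them to $v$ costs at most $2q\lambda$, which gives (1).

If $\mathbb EV'_v(t)>2q\lambda$, then by (1) the excess over $2q\lambda$ doubles at each iteration. Since $V'_s\ge V'_v-\lambda|v|$ for the context $s$ of $v$, the function $F$ is unbounded. Otherwise, (2) and (3) bound $F$ by $\sum_{|v|=r}\mathbb E[V'_v+\Phi'(v)]\le C$. This proves part (2).

For part (3), iterate the construction $j$ times. Then $V'_v(t\sigma^{-j})+jq\lambda$ dominates the maximum of $2^j$ independent copies of $V'_v(t)$. By part (2) and Markov's inequality, this maximum is below $(j+4)q\lambda$ with probability at least $1/2$. Finally, $(1-x)^{2^j}\ge1/2$ implies $x\le2^{-j}$.

For part (4), put
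$$Y(v)=(t\pi(v))^{-1/2}\Bigl(\frac{N'(v,a)-N'(v)p(a|v)}{\sqrt{p(a|v)}}\Bigr)_{a\in A}.$$
On the boundary of a fixed skeleton containing $T^*$, these vectors converge to independent standard Gaussian vectors in spaces of dimension $m-1$. For $v\notin T^*$ we have $\Phi'(v)=|Y(v)|^2/2+o_P(1)$ and $Y(v)=\sum_b\sqrt{\pi(bv)/\pi(v)}\,Y(bv)$. By (2), the variables $2g'_v$ are asymptotically the squared norms of the projections of one standard Gaussian vector on mutually orthogonal subspaces of dimension $\nu$. ∎

By part (4) and Fatou's lemma, for every $v\notin T^*$,
$$\liminf_{t\to\infty}\mathbb EV'_v(t)\ \ge\ \mathbb E\sup_T\sum_{u\in T}(W_u-\lambda).\tag{4}$$
The bounds on $\kappa$ in Theorem 8 are proved at the end from (2)–(4) alone. In the meantime we use that $0<\kappa<\infty$.

### Removing the overlaps

Put
$$\ell=\log n,\qquad d=\lceil\ell^{1/4}\rceil,\qquad R=\lceil\ell^2\rceil,\qquad\mu(v)=n\pi(v).$$
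Call a word $v$ *periodic* if, for some $1\le i\le d$, we have $v_j=v_{j+i}$ whenever both are defined. All words of length at most $d$ are periodic, and so are all suffixes of a periodic word.

Fix a nonperiodic word $z$ with $|z|\le R$. An *item* is a word of length $R+1$ that ends with $za$ for some $a\in A$. Let $\Xi$ be the counting measure of the items among $X_{t-R}^t$, $1\le t\le n$. Its mean is $n\pi$, restricted to items. We write $\Xi(f)$ and $\pi(f)$ for the integrals of a function $f$ on items.

**Lemma 11.** *One can couple $\Xi$ with a point process $\Xi'$ whose law is at most $1+o(1)$ times that of a Poisson process with the same mean, in such a way that $\Delta=\Xi-\Xi'$ has expected total variation $o(1)\mu(z)$ and, for each fixed $u$,*
$$\mathbb E\,e^{\Delta(f)}\le2\exp\{o(1)\,n\pi(f^2)\}\qquad\text{whenever }|f|\le u.\tag{5}$$
*The terms $o(1)$ are uniform in $z$ and $f$.*

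*Proof.* Cut $\{1,\dots,n\}$ into alternating long intervals of length $M=\lceil\ell^3\rceil$ and short intervals of length $2R$. Start with a long one; the last interval may be incomplete. The short intervals have total length at most $2Rn/M=o(n)$. The *rank* of an occurrence of an item is the number of later occurrences of items in the same interval.

Condition on the sequence up to an occurrence at time $t$. As $z$ is not periodic, there is no occurrence at $t+i$ for $1\le i\le d$. For $i>d$, an occurrence at $t+i$ prescribes at least $d$ letters after time $t$. Hence another occurrence in the interval has conditional probability at most $\delta=M(1-p_0)^d=o(1)$. By iteration, for every interval $I$ and item $x$,
$$\mathbb E\,\#\{\text{occurrences of }x\text{ in }I\text{ of rank}\ge i\}\le\delta^i|I|\pi(x).\tag{6}$$
The same bound holds for a Poisson process of mean $|I|\pi$ whose points are put in random order, because $|I|\pi(z)\le\delta$.

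In both processes, therefore, the last item equals $x$ with a probability between $(1-\delta)|I|\pi(x)$ and $|I|\pi(x)$. On each long interval, couple the two processes so that their last items are maximally coupled, using independent auxiliary randomness for different intervals. On each short interval, use a Poisson process independent of everything else. Let $\Xi'$ be the sum of these processes, and let $\Delta_I$ be the centered difference on $I$.

Cancel the last items of a long interval when they agree. By (6), the remaining items of rank $i$ have mean measure at most $\delta^{\max(i,1)}|I|\pi$ on a long interval, and at most $\delta^i|I|\pi$ on a short one. Summing gives the bound on the total variation.

The letters that determine different long intervals are at least $R$ apart. Their joint law is thus at most $(1+Ce^{-cR})^n=1+o(1)$ times the product law. The same is true of the short intervals. This proves the assertion about the law of $\Xi'$.

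For (5), let $\phi(y)=e^{|y|}-1-|y|$. If $0\le a_i\le u$, then
$$\phi\Bigl(\sum_{i\ge0}a_i\Bigr)\le\sum_ie^{(i+1)u}a_i\sum_{j\le i}a_j\le\sum_i(4e^{2u})^{i+1}a_i^2.\tag{7}$$
The first step telescopes $\phi(s+a)-\phi(s)\le a(s+a)e^{s+a}$. The second uses $e^{(i+1)u}a_ia_j\le2^ie^{2(i+1)u}a_i^2+2^{-i}a_j^2$.

Separate the two processes by the convexity of $\phi$. Apply (7), with $4u$ in place of $u$, to the values of $4|f|$ at the remaining items, indexed by rank. For large $n$ this gives
$$\mathbb E\,\phi(2\Delta_I(f))\le\begin{cases}C_u\,\delta\,|I|\,\pi(f^2),&I\text{ long},\\ C_u\,|I|\,\pi(f^2),&I\text{ short}.\end{cases}$$
As $\Delta_I$ is centered, $\mathbb Ee^{2\Delta_I(f)}\le\exp\mathbb E\phi(2\Delta_I(f))$. Multiply these bounds within the long family and within the short family, losing a factor $1+o(1)$ in each. The Cauchy–Schwarz inequality between the two families gives (5). ∎

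Let $\bar V_z$ be defined like $V_z$, but using only skeletons of words of length less than $R$.

**Lemma 12.** *Let $\lambda>\lambda_*$. For all large $n$, all nonperiodic $z$ with $|z|\le R$ and all $x\ge1$,*
$$\mathbb P(\bar V_z\ge Cx)\le Ce^{-x}.$$

*Proof.* Fix $\lambda_1\in(\lambda_*,\lambda)$ and $\varepsilon\in(0,1/2)$ with $(\lambda_1+m\varepsilon)/(1-2\varepsilon)\le\lambda$. In this proof, primes refer to $\Xi'$, and $T$ ranges over the skeletons that define $\bar V_z$. Put $p=p(\cdot|z)$ and
$$H(T)=\sum_{w\in\partial T}\Phi(w),\qquad\Delta(w,a)=N(w,a)-N'(w,a),\qquad e_w=\max_a|\hat p(a|w)-p(a)|,$$
with $e_w=0$ if $N(w)=0$. By Pinsker's inequality, $N(w)e_w^2\le\Phi(w)$.

*Step 1: a deterministic comparison.* For $N(w)>0$, let
$$f(w,a)=\log\bigl(\varepsilon+(1-\varepsilon)\hat p(a|w)/p(a)\bigr).$$
Concavity gives $\sum_aN(w,a)f(w,a)\ge(1-\varepsilon)\Phi(w)$. Since $pe^{f(w,\cdot)}$ is a probability vector, $\sum_aN'(w,a)f(w,a)\le\Phi'(w)$. Also $|f(w,a)|\le e_w/(p_0\varepsilon)$. Hence
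$$(1-\varepsilon)H(T)\le H'(T)+\frac1{p_0\varepsilon}\sum_{w\in\partial T}\sum_ae_w|\Delta(w,a)|.\tag{8}$$

*Step 2: a bound uniform in $T$.* Fix $\zeta\in(0,1/8]$. We claim that for large $n$, with probability at least $1-2e^{-x}$,
$$\sum_{w\in\partial T}\sum_as_w|\Delta(w,a)|\le\zeta\Bigl(\sum_{w\in\partial T}\mu(w)s_w^2+|\partial T|+x\Bigr)\tag{9}$$
for all $T$ and all $s\in[0,1]^{\partial T}$.

Put $q_w=\lceil\sqrt{\mu(w)}\rceil$. Given integers $j_{w,a}$ with $|j_{w,a}|\le q_w$, let $f_j$ take the value $uj_{w,a}/q_w$ on the items ending with $wa$. Then $|f_j|\le u$ and $n\pi(f_j^2)\le u^2|j|^2$. By (5), $\mathbb Ee^{\Delta(f_j)}\le2e^{|j|^2}$ for large $n$.

Apply Markov's inequality and sum over $j$ and $T$, using $\sum_{i\in\mathbb Z}e^{-i^2}<2$. With probability at least $1-2e^{-x}$,
$$\Delta(f_j)\le2|j|^2+C|\partial T|+x\qquad\text{for all }T\text{ and }j,$$
where $C$ depends only on $m$. Take $|j_{w,a}|=\lceil q_ws_w\rceil$, with the sign of $\Delta(w,a)$. Then $j_{w,a}^2\le2\mu(w)s_w^2+8$, and (9) follows on choosing $u$ large in terms of $\zeta$.

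*Step 3: leaves with small counts.* For $B\subset\partial T$, write $\mu(B)$, $N(B)$ and $N'(B)$ for the sums over $B$. We have $\mathbb Ee^{-N'(B)}\le2e^{-\mu(B)/2}$. So, with probability at least $1-2e^{-x}$,
$$N'(B)\ge\mu(B)/2-C|\partial T|-x\qquad\text{for all }T\text{ and }B.$$
Take $B=\{w\in\partial T:N(w)<\mu(w)/4\}$, and use (9) with $s=\mathbf 1_B$. This gives
$$\tfrac14\mu(B)\ge N(B)\ge\tfrac38\mu(B)-C(|\partial T|+x).$$
Outside $B$ we have $\mu(w)e_w^2\le4\Phi(w)$. Therefore
$$\sum_{w\in\partial T}\mu(w)e_w^2\le C\bigl(H(T)+|\partial T|+x\bigr),$$
where $C$ again depends only on $m$.

*Step 4: conclusion.* Insert this bound in (9), with $s_w=e_w$, and then in (8). If $\zeta$ was chosen small enough in terms of $\varepsilon$, $p_0$ and $m$, then
$$(1-2\varepsilon)H(T)\le H'(T)+\varepsilon(|\partial T|+x).$$
By (2), (3) and Lemma 10(3), with probability at least $1-Ce^{-x}$ we have $H'(T)\le\lambda_1|T|+Cx$ for all $T$. Hence $g(T)\le H(T)\le\lambda|T|+Cx$ for all $T$. ∎

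We now turn to periodic words. Each is a suffix of a *ray*, meaning a left-infinite sequence with period at most $d$. There are at most $m^{d+1}$ rays. Two distinct rays have a common period at most $d^2$, so they share no suffix of length $d^2$.

Let $P^+$ be the set of periodic words with $\mu(v)\ge\exp(\ell^{2/3})$, and let $P^-$ be the set of the other periodic words. Let $U$ be the skeleton of the words that lie at most $\ell^{1/2}$ generations below an element of $P^+$. For large $n$, the set $P^+$ contains every word of length at most $d$.

**Lemma 13.** *The sample can be coupled with the independent model of intensity $n$ so that*
$$\sum_{v\in U\setminus T^*}|g_v-g'_v|\longrightarrow0\quad\text{in probability.}$$

*Proof.* The set $U\cup\partial U$ has at most $\exp(C\ell^{1/2})$ elements, and each has $\mu(v)\ge\exp(\ell^{2/3}/2)$. Put $K=\exp(\ell^{3/5})$.

We use the array construction of Billingsley (1961). Give each $w\in\partial U$ an independent sequence of i.i.d. letters with law $p(\cdot|w)$. Starting from a stationary past, generate the chain by reading the next unused letter of this sequence whenever the past ends with $w$. For the independent model, use the first $N'(w)$ letters of the same sequence, where the $N'(w)$ are independent Poisson variables with means $\mu(w)$.

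Given an occurrence of $v$, another one $i$ steps later has probability at most $(1-p_0)^i$ if $i\le|v|$, and at most $\pi(v)(1+Ce^{-c(i-|v|)})$ otherwise. Thus $\operatorname{Var}N(v)\le C\mu(v)$.

Put $S(v)=(N(v,a)-N(v)p(a|v))_{a}$. By Chebyshev's inequality and a union bound, with high probability
$$|N(v)-\mu(v)|,\quad|N'(v)-\mu(v)|,\quad|S'(v)|\ \le\ K\sqrt{\mu(v)}$$
for all $v\in(U\cup\partial U)\setminus T^*$. Kolmogorov's inequality on the index windows $\mu(w)\pm K\sqrt{\mu(w)}$ shows that, with high probability, $|S(w)-S'(w)|\le K^2\mu(w)^{1/4}$ for all $w\in\partial U$. By additivity, $|S(v)-S'(v)|\le K^3\mu(v)^{1/4}$ for $v\in U\setminus T^*$.

Taylor's formula gives
$$\Phi(v)=\sum_a\frac{S(v)_a^2}{2N(v)p(a|v)}+O\Bigl(\frac{|S(v)|^3}{N(v)^2}\Bigr),$$
and likewise for $\Phi'(v)$. Therefore $|\Phi(v)-\Phi'(v)|\le K^C\mu(v)^{-1/4}\le\exp(-c\ell^{2/3})$. Sum over $v$ and use (2). ∎

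**Lemma 14.** *If $\lambda>\lambda_*$, then $g(T\setminus T^*)\le\lambda|T|+O_P(1)$, uniformly over all skeletons $T\supset T^*$.*

*Proof.* Fix $\lambda_1\in(\lambda_*,\lambda)$. The following hold with high probability.

(a) We have $g_v=0$ for all $|v|\ge R$. Indeed, some word of length $R$ is repeated with probability at most $n^2(1-p_0)^R$.

(b) At penalty $\lambda_1$, we have $\bar V_z\le Cd$ for every nonperiodic $z$ with $|z|\le R$ whose parent is periodic. There are at most $m^{d+2}R$ such words, so this follows from Lemma 12.

(c) We have $g_v\le Cd$ for every periodic $v$ with $r\le|v|<R$. To see this, note that the letters following the successive occurrences of a word $w$ with $|w|\ge r$ are i.i.d. If $S_j$ denotes their centered counts after $j$ occurrences, then $\Phi(w)\le C\max_{j\le n}|S_j|^2/j$. Hoeffding's maximal inequality on dyadic ranges of $j$ gives $\mathbb P(\Phi(w)\ge Cx)\le C\ell e^{-x}$. Now use $g_v\le\sum_b\Phi(bv)$ and a union bound.

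(d) No periodic word with $\mu(v)<\exp(-\ell^{2/3})$ occurs. This follows from Markov's inequality, applied to the first such word on each ray.

By (a), we may assume that $T$ contains only words of length less than $R$. It is the disjoint union of $T\cap P^+$, $T\cap P^-$ and skeletons $T_z$ rooted at words $z$ as in (b). We divide these into three parts.

The first part consists of $T\cap P^+$ and the $T_z$ that hang from $P^+$ and have at most $\ell^{1/2}$ elements. It is a skeleton $T_0$ with $T^*\subset T_0\subset U$. By Lemma 13 and Definition 3,
$$g(T_0\setminus T^*)\le\lambda_1|T_0|+O_P(1),$$
uniformly in $T_0$.

The second part consists of the other $T_z$ that hang from $P^+$. By (b), each satisfies
$$g(T_z)\le(\lambda_1+Cd\,\ell^{-1/2})|T_z|.$$

The third part consists of $T\cap P^-$ and the $T_z$ that hang from it. Let $Q$ be the number of words of $T\cap P^-$ that occur in the sample. By (b) and (c), the gain of this part is at most $\lambda_1$ times its size plus $CdQ$. By (d), each ray contributes at most $C\ell^{2/3}$ words to $Q$. Words of $P^-$ have length at least $c\ell$, so a contributing ray has at least $c\ell-d^2$ words in $T$ that lie on no other ray. Hence $Q\le C\ell^{-1/3}|T|$.

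Adding the three bounds gives $g(T\setminus T^*)\le(\lambda_1+C\ell^{-1/12})|T|+O_P(1)$. ∎

### Below the threshold

Let $V_w^h$ be defined like $V_w$, but using only words fewer than $h$ generations below $w$. Put $Z_w=\min(V_w^h,h)$. Let $\operatorname{anc}(G)$ be the number of proper ancestors of the words of a set $G$.

**Lemma 15.** *Suppose that $0<\gamma<\kappa$ and the source is not lattice, or that $0<\gamma<\underline\kappa_m$. There are $h$, $\eta>0$ and antichains $G_n$ of at most $Cn$ words, with lengths between $r$ and $C\ell$, such that with high probability*
$$\sum_{w\in G_n}Z_w-\lambda\operatorname{anc}(G_n)\ge\eta n.\tag{10}$$
*For a lattice source and $0<\gamma<\kappa$, this holds along the integers described in Theorem 4(2).*

*Proof.* We first find a constant $K>0$, a compact interval $I\subset(0,\infty)$ and antichains $G_n$ with the following two properties.

(i) Each $w\in G_n$ has $\mu(w)\in I$. For its type, $\mathbb EV'\ge K$ whenever the expected count lies in $I$.

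(ii) We have $|G_n|\ge cn$ and $\lambda\operatorname{anc}(G_n)\le K|G_n|/4$.

Suppose that $\gamma<\underline\kappa_m$. In a branching random walk with $m$ children and i.i.d. steps, the maximum in generation $k$, divided by $k$, converges almost surely to the point above the mean at which the Cramér rate function of a step equals $\log m$ [Biggins (1976)]. For $W_v$, the rate function at $\nu\gamma$ is $\frac\nu2J(2\gamma)$. So single paths already make the right side of (4) infinite. We can take $K=4\lambda$, $I=[p_0\mu_0,\mu_0]$ and $G_n=\partial\{v:\mu(v)\ge\mu_0\}$, with $\mu_0$ large.

Suppose now that $\gamma<\kappa$. The function $t\mapsto\mathbb EV'_v(t)$ is the increasing limit, as $h\to\infty$, of the continuous functions $\mathbb EZ'_v$. By Lemma 10(2), there are therefore $v$, $t_0$ and $\delta>0$ such that
$$\mathbb EV'_v(t)\ge2q\lambda+\delta\qquad\text{for }t\in[e^{-\delta}t_0,t_0].$$
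We may assume $e^{-\delta}>1-p_0$. Put $\mu_j=t_0\sigma^{-j}\pi(v)$, $I=[e^{-\delta}\mu_j,\mu_j]$ and $K=2^j\delta$. Let $G_n$ be the set of descendants $w$ of $v$ that have the type of $v$ and satisfy $\mu(w)\in I$. It is an antichain, and (i) holds by Lemma 10(1).

Read a random past ending with $v$ from right to left, and let $v=w_0,w_1,\dots$ be its successive suffixes of the type of $v$. The variables $\log(\pi(w_i)/\pi(w_{i+1}))$ are i.i.d., positive and integrable. Their possible values generate the same group as the numbers in Definition 2, because a loop at any word of $A^r$ can be inserted in a loop at any other.

The sum $\sum_{w\in G_n}\pi(w)/\pi(v)$ is the renewal measure of an interval of length $\delta$ starting at $\log(n\pi(v)/\mu_j)$. By Blackwell's theorem [Feller (1971), Chapter XI], in the nonlattice case this tends to $\delta$ divided by the mean increment. In the lattice case, the renewal mass at a lattice point tends to the span divided by the mean, and we keep those $n$ for which the interior of the interval contains a lattice point.

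In both cases $|G_n|\ge cn/\mu_j$ for large $n$, with $c$ independent of $j$. All ancestors of $G_n$ lie in the skeleton $\{u:\mu(u)\ge e^{-\delta}\mu_j\}$. Its boundary words have $\mu\ge p_0e^{-\delta}\mu_j$, so it has at most $Cn/\mu_j$ elements, with $C$ independent of $j$. A large fixed $j$ gives (ii).

By (i) and compactness, choose $h$ so that $\mathbb EZ'_w\ge3K/4$ at intensity $n$ for every $w\in G_n$. Only $n^{o(1)}$ words of $G_n$ are periodic. For the others, Lemma 11 gives $\mathbb EZ_w=\mathbb EZ'_w+o(1)$ uniformly, since $\mu(w)$ is bounded.

Changing one letter of the sample changes $\sum_{G_n}Z_w$ by at most $2h(R+1)$. Two copies of the chain with different pasts can be coupled so that the expected number of disagreements is bounded. The Doob martingale of the sum therefore has increments $O(R)$, and the sum has variance $O(nR^2)$. With high probability it exceeds $K|G_n|/2$, and (ii) gives (10). ∎

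### Proof of Theorem 4

If $v$ is a maximal element of $T^*$, then $g_v/n$ converges to a positive constant, by the ergodic theorem and the minimality of $\tau^*$. A skeleton that does not contain $T^*$ misses such a $v$, and adding $T^*$ to it costs at most $\lambda|T^*|$. Thus, with high probability,
$$\hat T\supset T^*\qquad\text{for all }\lambda\le cn.\tag{11}$$

If $\lambda_*<\lambda_1<\lambda$, then (11) and Lemma 14 give
$$\lambda|\hat T\setminus T^*|\le g(\hat T\setminus T^*)\le\lambda_1|\hat T|+O_P(1).$$
This proves part (1).

For part (2), take the union of $T^*$, the proper ancestors of $G_n$ and the skeletons attaining $V_w^h$ for $w\in G_n$. Comparing $\hat T$ with this skeleton and using (10), we get $g(\hat T\setminus T^*)\ge\eta n$. Lemma 14, applied at $\lambda_*+1$, then gives $|\hat T|\ge cn$ with high probability. ∎

### Proof of Theorem 5

Adding $T^*$ to a skeleton does not decrease the likelihood and adds boundedly many elements. So the upper bound follows from Lemma 14.

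For the lower bound, fix $0<\lambda<\lambda_*$ and integers $i=i_n$ with $i/\ell\to\infty$ and $i/k_n\to0$. List $G_n$ in depth-first order and cut it into groups $B$ of $i$ consecutive words, the last group possibly being smaller. An ancestor of $B$ that is also an ancestor of an earlier group is an ancestor of the first word of $B$. Hence
$$\sum_B\operatorname{anc}(B)\le\operatorname{anc}(G_n)+O(n\ell/i).$$
By (10), with high probability the numbers $\sum_{w\in B}Z_w-\lambda\operatorname{anc}(B)$ add up to at least $\eta n/2$. Each is at most $hi$, so at least $cn/i$ of them are positive.

To each such group attach the skeleton formed by its proper ancestors and the optimizers of its values $V_w^h$. This skeleton has $O(i)$ elements, because $\lambda\operatorname{anc}(B)\le hi$. Every union $T$ of these skeletons satisfies $g(T\setminus T^*)\ge\lambda|T|$, and the union of all of them has at least $cn$ elements.

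Start from $T^*$ and add these skeletons one at a time, stopping just before the degrees of freedom exceed $k_n$. The result has $(1-o(1))k_n/\nu$ elements, and its gain over $T^*$ is at least $(\gamma-o(1))k_n$. ∎

### Proof of Theorem 6

Let $\lambda_*<\lambda_1<\lambda$. By (4), $\sup_T\sum_{v\in T}(W_v-\lambda_1)$ is almost surely finite. So only finitely many skeletons have a nonnegative value at $\lambda$, and a maximizer exists. It is unique because the $W_v$ have densities.

By Theorem 4(1) and (11), the skeletons of $\hat\tau_n(\gamma)$ and $\tau_\infty(\gamma)$ belong to a fixed finite family of skeletons containing $T^*$, with probability arbitrarily close to one. On that family the gains converge in law, by Lemmas 13 and 10(4). The maximizers therefore converge, jointly for finitely many values of $\gamma$.

Let $\Gamma_w$ be the copy of $\Gamma$ computed below $w$. Almost surely, $\tau_\infty(\gamma)=\tau^*$ if and only if $\Gamma_s\le\gamma$ for all $s\in\tau^*$, and these events are independent. Every context $w$ of $\tau_\infty(\gamma)$ satisfies $\Gamma_w\le\gamma$, so $\rho_m(\gamma)>0$. Also $\rho_m(\gamma)<1$, because $W_v$ is unbounded.

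Finally, $\mathbb P(\hat\tau_n(\gamma)\preceq\tau^*)$ tends to $\rho_m(\gamma)^{|\tau^*|}$ for $\gamma>\kappa$. For a nonlattice source it tends to $0$ for $\gamma<\kappa$, by Theorem 4(2). This is the last assertion. ∎

### Proof of Theorem 7

The first paragraph of the preceding proof shows that $\Gamma$ is finite, and that its supremum is attained whenever $\Gamma>\kappa$. So $\rho_m$ is continuous on $[\kappa,\infty)$ and tends to one. Put
$$x=\sup\{\gamma:\rho_m(\gamma)^{|\tau^*|}\le1-\alpha\}.$$
By the assumption on $\alpha$, we have $\kappa<x<\infty$ and $\rho_m(x)^{|\tau^*|}=1-\alpha$.

By (11) and Lemma 14, with high probability $\tau^*=\hat\tau_n(\sqrt n)$ is a champion. Every smaller champion then has $\gamma_n(\tau)\ge cn$ and at most $|\tau^*|$ contexts, so it is rejected. The tree $\tau^*$ is accepted exactly when $\gamma_n(\tau^*)\le x$, that is, when $\hat\tau_n(x)=\tau^*$. Apply Theorem 6. ∎

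### Proof of Theorem 8 and Corollary 9

We saw in the proof of Lemma 15 that the right side of (4) is infinite for $\gamma<\underline\kappa_m$. Hence $\kappa\ge\underline\kappa_m$. For such $\gamma$, Lemma 15 holds along all $n$, and so does the proof of Theorem 4(2).

In the independent model, the $\Phi'(w)$ on the boundary of a skeleton rooted at $s\in\tau^*$ are independent. Summing over skeletons and using (2) and (3),
$$\mathbb Ee^{\theta V'_s(t)}\le\sum_{k\ge0}\beta_m^k\,e^{-\theta\nu\gamma k}(1-\theta)^{-\nu k-m+1}.\tag{12}$$
With $\theta=1-1/\gamma$, this is a geometric series with ratio $\beta_me^{-\nu J(\gamma)}$, and it does not depend on $t$. Hence $\kappa\le\overline\kappa_m$, which completes part (1).

For part (2), let $\Psi_u=N_u\log(N_u/u)-N_u+u\ge0$, whose mean is $\omega(u)$. Chernoff's bound gives $\mathbb P(\Psi_u\ge x)\le2e^{-x}$. Consequently, with an absolute constant $C$,
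$$\log\mathbb Ee^{\theta\Psi_u}\le\theta\omega(u)+C\theta^2,\qquad0\le\theta\le1/2.$$
The same tail bound and the central limit theorem give $\omega(u)\to1/2$ as $u\to\infty$. By Jensen's inequality,
$$\omega(u)=u\,\mathbb E\log\frac{N_u+1}{u}\le u\log(1+1/u)<1,$$
so $\omega(0+)=0$. The first terms of the series give $\omega(1)>0.573$. Thus the continuous function $\omega$ attains its maximum at some $u^*$, and $0.573<\omega^*<1$.

For $w\notin T^*$, the variable $\Phi'(w)$ equals the sum of the $m$ independent variables $\Psi$ of the counts $N'(w,a)$, minus the variable $\Psi$ of $N'(w)$.

Suppose that $m^{-1}\sum_a\omega(up(a|s))\le c_0$ for all $u>0$ and $s\in\tau^*$. Then the series in (12) can be replaced by
$$\sum_{k\ge0}(em)^k\exp\bigl\{m((m-1)k+1)(\theta c_0+C\theta^2)-\theta\nu\gamma k\bigr\}.$$
Take $\theta=m^{-1/2}$. For $\gamma>c_0$, this converges once $m$ exceeds a bound depending only on $\gamma$ and $c_0$, and then $\kappa\le\gamma$.

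Every source admits $c_0=\omega^*$. Now consider the memoryless source with $p(a)\propto2^{-a}$, $1\le a\le m$. The set $\{u:\omega(u)>1/2+\varepsilon\}$ lies in a compact subset of $(0,\infty)$, so it contains boundedly many of the numbers $up(a)$. This source therefore admits $c_0=1/2+2\varepsilon$ for large $m$. Since $\underline\kappa_m>1/2$, the infimum of $\kappa$ tends to $1/2$.

It remains to bound the supremum from below. Take the uniform memoryless source, for which $r=1$ and $q=4$. Choose a letter $v$ and an intensity $t$ with $t\pi(v)=u^*m^3$. Split $v$ and all its children. Each of the $m^2$ resulting leaves has $\mathbb E\Phi'\ge m\omega^*-1$, while $\mathbb E\Phi'(v)\le m$. By (2),
$$\mathbb EV'_v(t)\ge m^3\omega^*-m^2-m-(m+1)\nu\gamma .$$
For $\gamma<\omega^*$ and large $m$, this exceeds $8\nu\gamma$. Lemma 10(2) then gives $\kappa\ge\gamma$, which proves part (2).

Corollary 9 follows from Theorems 4 and 8, because $\underline\kappa_m>1$ for $m\le4$ and $\omega^*<1$. ∎
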